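# A matrix Bernstein inequality for incomplete U-statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a Bernstein inequality for the largest eigenvalue of an incomplete U-statistic with a bounded, matrix-valued kernel. The design and the order $m$ of the kernel are arbitrary. The leading term is the variance of the Hájek projection with its exact constant, and the dimension enters only as a prefactor. The two remaining terms are of optimal order, apart from at most a logarithm of $m$ in one of them. Already in dimension one this improves the order of Maurer's bound. For complete U-statistics with $m\ln m\le n$ the scale term is of order $m/n$ rather than $m^2/n$, in every dimension, and $(n/m)^2$ random subsamples give a bound of the same form.

## 1 Introduction

Let $\mathbf X=(X_1,\dots,X_n)$ be an independent sample from a probability measure $\mu$ on $\mathcal X$, and let $2\le m\le n$. Let $K$ be a measurable, symmetric kernel on $\mathcal X^m$ with values in the space $\mathbb H_d$ of Hermitian $d\times d$ matrices. A *design* is a sequence $\mathbf W=(W_1,\dots,W_M)$ of $m$-element subsets of $\{1,\dots,n\}$. The incomplete U-statistic [5]

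$$U_{\mathbf W}=\frac1M\sum_{i=1}^M K(\mathbf X^{W_i}),\qquad \mathbf X^W=(X_k)_{k\in W},$$

estimates $\theta=\mathbb EK(X_1,\dots,X_m)$ with $M$ evaluations of the kernel. If every $m$-element subset occurs once, it is the complete U-statistic $U$.

Matrix kernels of order two occur in the estimation of covariance and rank correlation matrices. Kernels of high order occur when a matrix estimator, such as a spectral projection, is averaged over subsamples. In these problems the error is usually measured in the operator norm.

For $d=1$, Maurer [13] proved a Bernstein inequality which holds for every design and whose leading term is the variance of the Hájek projection. We prove such an inequality for every $d$. At the same time we remove the interaction term from the scale of his bound and reduce the dependence on $m$.

We assume throughout that $\|K\|\le1$ in operator norm. Section 2 fixes notation and reviews earlier work. The results are in Section 3 and their proofs in Section 4.

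## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. For a matrix $F$ we set $|F|^2=F^*F$, and $\operatorname{Re}F=(F+F^*)/2$ if $F$ is square. The semidefinite order is $\preceq$, and scalars are identified with multiples of the identity. For random matrices $\|F\|_2^2=\mathbb E\operatorname{tr}|F|^2$ and $\operatorname{Var}F=\mathbb E|F-\mathbb EF|^2$.

The operator $\mathbb E_V$ integrates out the variables $\mathbf X^V$, and $Q_l=1-\mathbb E_{\{l\}}$. The Hoeffding decomposition [9] with respect to $V\subseteq[n]$ is

$$F=\sum_{Y\subseteq V}F_{[Y]},\qquad F_{[Y]}=\mathbb E_{V\setminus Y}\prod_{l\in Y}Q_lF .$$

Its components satisfy $\mathbb E_V[F_{[Y]}^*F'_{[Y']}]=0$ for $Y\ne Y'$, and $Q_lF=\sum_{Y\ni l}F_{[Y]}$ for $l\in V$.

For $\mathbf x\in\mathcal X^j$ with $0\le j\le m$, put $K(\mathbf x)=\mathbb EK(\mathbf x,X_{j+1},\dots,X_m)$. Define $\Sigma_j=\operatorname{Var}K(X_1,\dots,X_j)$ and $\sigma_j^2=\|\Sigma_j\|$.

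Let $p_k$ be the fraction of the sets $W_i$ which contain $k$, and for $k\neq l$ let $p_{kl}$ be the fraction which contain both $k$ and $l$. Then $\sum_{k:k\ne l}p_{kl}=(m-1)p_l$. We set

$$A=\sum_kp_k^2,\qquad B=\sum_{k,l:\,k\ne l}p_{kl}^2,\qquad C=\max_kp_k,\qquad C_2=\max_{k\ne l}p_{kl}\le C .$$

The first three are the design parameters of [13]. The symbol $\sum_{i\ni k}$ denotes summation over those $i$ for which $k\in W_i$.

### 2.1 A brief history

For scalar complete U-statistics, Hoeffding [10] proved a Bernstein inequality with variance term $m\sigma_m^2/n$ and scale of order $m/n$. Arcones [1] obtained the asymptotic variance $m^2\sigma_1^2/n$, with a scale growing faster than $m^m/n$. Maurer [12] reduced the scale to order $m^2/n$. Minsker [14] reached $m=o(n)$ under further assumptions on the kernel. Minsker and Yao [16] treat suprema over Euclidean classes when $m^2/n$ is small. Applied to the quadratic forms of a matrix, their bound depends polynomially on $d$.

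For arbitrary designs, Finner's inequality [7] and the entropy argument of Gavinsky et al. [8] lead to the variance term $C\sigma_m^2$. The edge-colouring bounds of Ke [11] also involve the full variance of the kernel. The result closest to ours is the following. Consider the mixed difference

$$K(y,z,\mathbf x)-K(y',z,\mathbf x)-K(y,z',\mathbf x)+K(y',z',\mathbf x).$$

Let $\beta$ be its mean square over all arguments. Let $\gamma$ be the supremum over $y,y',\mathbf x$ of its mean square over $z,z'$.

**Theorem 2.1** (Maurer [13]). *If $d=1$, then for $t>0$*

$$\Pr\{U_{\mathbf W}-\theta>t\}\le\exp\left(\frac{-t^2}{2A\sigma_1^2+B\beta/2+(\sqrt{B\gamma}+4C/3)t}\right),$$

*and for $u\ge1$, with probability at least $1-e^{-u}$,*

$$U_{\mathbf W}-\theta\le\sqrt{2A\sigma_1^2u}+\big(\sqrt{\beta/2}+\sqrt\gamma\big)\sqrt B\,u+\tfrac43Cu .$$

For matrices, the Bernstein and Freedman inequalities are due to Oliveira [18] and Tropp [20, 21]. Hoeffding's averaging argument transfers the former to complete U-statistics, again with variance term $m\sigma_m^2/n$. Minsker and Wei [15] bound degenerate matrix U-statistics of order two. Their kernels may be unbounded and may depend on the indices, but their bounds multiply the standard deviation by $\ln d$ rather than $\sqrt{\ln d}$. Bandeira et al. [3] treat polynomial matrix chaos by decoupling, with constants that depend on the degree. We know of no matrix version of Theorem 2.1.

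Several known ideas enter our proof.

- The duality between exponential moments and relative entropy is classical [6]. For its quantum form and quantum versions of Shearer's lemma see Berta, Sutter and Walter [4].
- Distributing a supermodular function over the coordinates by a random ordering is due to Shapley [19].
- Our first step is an entropic form of the matrix Freedman inequality.
- The splitting in Lemma 4.4 is modelled on the separation of the creation part of an operator on Fock space. See [2] for Fock space methods in matrix concentration.

## 3 Results

The kernel enters our bounds through $\sigma_1^2$ and through its conditional second-order projections.

**Definition 3.1.** For $\mathbf x\in\mathcal X^j$ set $g(\mathbf x;z)=K(\mathbf x,z)-K(\mathbf x)$ if $j\le m-1$. If $j\le m-2$, set

$$h(\mathbf x;y,z)=g((\mathbf x,y);z)-g(\mathbf x;z),\qquad \Gamma(\mathbf x)=\iint h(\mathbf x;y,z)^2\,d\mu(y)\,d\mu(z).$$

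With $\pi_j=\frac{m-1-j}{m(m-1)}$ define

$$\eta=\Big\|\sum_{j=0}^{m-2}\pi_j\,\mathbb E\Gamma(X_1,\dots,X_j)\Big\|,\qquad \zeta=\sum_{j=0}^{m-2}\pi_j\sup_{\mathbf x\in\mathcal X^j}\|\Gamma(\mathbf x)\| .$$

Unlike $\beta$ and $\gamma$, these quantities are small for every bounded kernel of high order. Lemma 4.1 shows that

$$\eta=\frac{\|\Sigma_m-m\Sigma_1\|}{m(m-1)}\le\frac1{m(m-1)},\qquad \zeta\le\frac{2\ln m}{m(m-1)},\tag{1}$$

and that $\eta\le\beta/8$ and $\zeta\le\gamma/8$ when $d=1$.

**Definition 3.2.** A random matrix $S\in\mathbb H_d$ is *$(v,c)$-sub-gamma* if, for every fixed $H\in\mathbb H_d$ and $0\le\lambda<1/c$,

$$\mathbb E\operatorname{tr}e^{H+\lambda S}\le\exp\left(\frac{\lambda^2v}{2(1-c\lambda)}\right)\operatorname{tr}e^H .$$

From now on $0<\delta<1$ and $u=\ln(d/\delta)$. Our main result is the following.

**Theorem 3.3.** *For every kernel with $\|K\|\le1$ and every design, $U_{\mathbf W}-\theta$ is $(v,c)$-sub-gamma for each of the choices*

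$$\begin{aligned}
&\text{(a)}\quad v=A\sigma_1^2+12B\zeta, &&c=16\,C;\\
&\text{(b)}\quad v=A\sigma_1^2+12B\eta, &&c=16\,C+7\sqrt{CC_2\ln m}.
\end{aligned}$$

*Consequently, for $t>0$,*

$$\Pr\{\lambda_{\max}(U_{\mathbf W}-\theta)>t\}\le d\exp\left(\frac{-t^2}{2v+2ct}\right),$$

*and $\lambda_{\max}(U_{\mathbf W}-\theta)\le\sqrt{2vu}+cu$ with probability at least $1-\delta$.*

Applying the theorem to $K$ and $-K$ bounds the operator norm, with $2d$ in place of $d$. Rectangular kernels are covered by Hermitian dilation.

To compare with Theorem 2.1, note that (a) gives

$$\lambda_{\max}(U_{\mathbf W}-\theta)\le\sqrt{2A\sigma_1^2u}+\sqrt{24\,\zeta Bu}+16\,Cu .\tag{2}$$

For $d=1$ we have $24\zeta\le3\gamma$. So (2) contains the confidence bound of Theorem 2.1, up to numerical constants in the last two terms. In the term involving $B$ it gains a factor $\sqrt u$. When $\gamma$ is of order one, it gains a further factor of order $m/\sqrt{\ln m}$. Our numerical constants are larger, so Theorem 2.1 can still be preferable for small $m$ and $u$.

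The gain is also present for matrix kernels of order two. If the design is a regular graph and $\sigma_1=0$, then (2) is of order $\sigma_2\sqrt{u/M}+u/n$, whereas the bounds of [15] contain the term $\sigma_2\ln d/\sqrt M$.

Our first application is to the complete statistic.

**Corollary 3.4.** *Suppose that $u\ge1$, and that $m\ln m\le n$ or $u\ge\ln m$. Then with probability at least $1-\delta$*

$$\lambda_{\max}(U-\theta)\le\sqrt{\frac{2m^2\sigma_1^2u}{n}}+\frac{28\,mu}{n}.$$

*Proof.* Here $A=m^2/n$, $C=m/n$, and $C_2=B/(m(m-1))=\frac{m(m-1)}{n(n-1)}\le m^2/n^2$.

If $m\ln m\le n$, use (b). Then $c\le23m/n$, and $\sqrt{24B\eta u}\le5mu/n$ by (1). If $u\ge\ln m$, use (a) and $\sqrt{24B\zeta u}\le7mu/n$. ∎

For $d=1$, the worst case of Theorem 2.1 has $(2+\sqrt8)m^2+4m/3$ in place of $28m$.

The second application is to random designs.

**Theorem 3.5.** *Let $W_1,\dots,W_M$ be independent, uniformly distributed $m$-element subsets of $[n]$, independent of $\mathbf X$. Under the conditions of Corollary 3.4, with probability at least $1-\delta$*

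$$\lambda_{\max}(U_{\mathbf W}-\theta)\le\sqrt{2\Big(\frac{m^2\sigma_1^2}{n}+\frac1M\Big)u}+\frac{28\,mu}{n}.$$

**Remark.** For $M\ge(n/m)^2$ this recovers Corollary 3.4 with $30$ in place of $28$. The corresponding budget in [13] is $n^2$.

For sparse designs the Hájek projection need not account for most of the variance. The same method then gives a bound with the exact variance.

**Theorem 3.6.** *For a fixed design suppose that $\sigma^2=\|\operatorname{Var}U_{\mathbf W}\|>0$. Then $U_{\mathbf W}-\theta$ is $(\sigma^2,c)$-sub-gamma with*

$$c=\left(\frac23+(1+\ln m)\sqrt{\frac{2A}{m\sigma^2}}\right)C .$$

Since $\sigma^2\ge A\sigma_1^2$, the factor multiplying $C$ is bounded uniformly over all designs if $\sigma_1>0$.

Finally, each term of Theorem 3.3 is needed, already for scalar kernels.

**Proposition 3.7.** *Let $d=1$. If $U_{\mathbf W}-\theta$ is $(v,c)$-sub-gamma, then $v\ge A\sigma_1^2$. Moreover, for every $m$ there are $\mu$ and $K$ with $\sigma_1=0$ such that:*

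1. *for every design, every admissible pair $(v,c)$ has $v\ge2B/(e^2m^2)\ge B\eta/e^2$;*
2. *for the complete design, admissible pairs $(v_n,c_n)$ with $v_n=O(n^{-2})$ have $\liminf_n nc_n/m\ge1/e$.*

In this sense (b) is optimal up to absolute constants whenever $C_2\ln m\le C$. For the remaining designs a logarithm of $m$ is left, either in $\zeta$ or in $c$. We do not know whether it can always be removed.

## 4 Proofs

### 4.1 The kernel

**Lemma 4.1.** *For $\mathbf x\in\mathcal X^j$ with $j<m$ we have $\int g(\mathbf x;z)^2d\mu(z)\preceq1/(m-j)$. The relations (1) hold. If $d=1$, then $\eta\le\beta/8$ and $\zeta\le\gamma/8$.*

*Proof.* Put $r=m-j$. The function $K(\mathbf x,\cdot)$ of $r$ variables has first-order Hoeffding components $g(\mathbf x;\cdot)$ and second-order components $h(\mathbf x;\cdot,\cdot)$. By orthogonality and $K^2\preceq1$,

$$r\int g(\mathbf x;z)^2d\mu(z)+\binom r2\Gamma(\mathbf x)\preceq1,$$

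where the second term is absent if $r=1$. This gives the first claim, and also $m(m-1)\zeta\le\sum_{r=2}^m2/r\le2\ln m$.

Telescoping twice gives

$$K(X_1,\dots,X_m)-\theta=\sum_{k\le m}g(\emptyset;X_k)+\sum_{l<k\le m}h((X_1,\dots,X_{l-1});X_l,X_k).$$

The terms are orthogonal: of any two, one is centred in a variable on which the other does not depend. Hence

$$\Sigma_m-m\Sigma_1=\sum_{j}(m-1-j)\,\mathbb E\Gamma(X_1,\dots,X_j).$$

Together with $\Sigma_m\preceq1$ this proves the statement on $\eta$ in (1).

Let $d=1$. For $\mathbf x\in\mathcal X^{m-2}$, the mean square of the mixed difference over $y,y',z,z'$ equals $4\Gamma(\mathbf x)$. For shorter $\mathbf x$, Jensen's inequality gives $\Gamma(\mathbf x)\le\mathbb E\Gamma(\mathbf x,X_{j+1},\dots,X_{m-2})$. Thus $\mathbb E\Gamma\le\beta/4$ and $\sup\Gamma\le\gamma/4$ for every $j$. Finally $\sum_j\pi_j=1/2$. ∎

It suffices to prove Theorems 3.3 and 3.6 when $\mathcal X$ is finite and $\mu$ is positive. Indeed, $K$ is measurable for $\mathcal A^{\otimes m}$, where $\mathcal A$ is generated by an increasing sequence of finite algebras $\mathcal A_N$. The symmetric kernels $\mathbb E[K\,|\,\mathcal A_N^{\otimes m}]$ have norm at most one and converge to $K$ almost surely.

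The inequality $\mathbb E[F\,|\,\cdot\,]^2\preceq\mathbb E[F^2\,|\,\cdot\,]$ shows that their parameters $\sigma_1,\eta,\zeta$ do not exceed those of $K$. Their values of $\sigma$ converge to that of $K$. The inequality of Definition 3.2 therefore passes to the limit by bounded convergence.

### 4.2 Entropy and random orderings

A *state* is a positive definite $d\times d$ matrix $\rho=\rho(\mathbf X)$ with $\mathbb E\operatorname{tr}\rho=1$. We write

$$\rho[F]=\mathbb E\operatorname{tr}(\rho F),\qquad \rho_I=\mathbb E[\rho\,|\,\mathbf X^I],\qquad D(\rho\|\omega)=\rho[\ln\rho-\ln\omega].$$

States correspond to the block-diagonal density matrices $\bigoplus_{\mathbf x}\mu^n(\mathbf x)\rho(\mathbf x)$. We use the following standard facts [17], valid for states $\rho,\omega$ and Hermitian $F=F(\mathbf X)$.

- **(E1)** $D(\rho_I\|\omega_I)\le D(\rho\|\omega)$. This is data processing.
- **(E2)** $\rho[F-\ln\rho]\le\ln\mathbb E\operatorname{tr}e^F$. This is the Gibbs variational principle. With the Golden–Thompson inequality it gives $\rho[F]\le D(\rho\|\omega)+\ln\omega[e^F]$.
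- **(E3)** $|\rho[F]-\omega[F]|\le\sup\|F\|\sqrt{2D(\rho\|\omega)}$. This is Pinsker's inequality.
- **(E4)** $\|\rho^{1/2}-\omega^{1/2}\|_2^2\le D(\rho\|\omega)$. This follows from (E2) with $F=(\ln\rho+\ln\omega)/2$, Golden–Thompson, and $\ln x\le x-1$.

For a given state put

$$D(I)=D(\rho_I\|\rho_\emptyset),\qquad D=D([n]),\qquad D_l(I)=D(\rho_{I\cup\{l\}}\|\rho_{I\setminus\{l\}}).$$

Then $D_l(I)=D(I\cup\{l\})-D(I\setminus\{l\})\ge0$. By (E1), $D_l(I)$ is nondecreasing in $I$.

**Lemma 4.2.** *If $\rho[S]\le\sqrt{2vD}+cD$ for every state $\rho$, then $S$ is $(v,c)$-sub-gamma.*

*Proof.* Let $Z=\mathbb E\operatorname{tr}e^{H+\lambda S}$ and $\rho=e^{H+\lambda S}/Z$. By (E2),

$$\ln Z=\lambda\rho[S]-D+\rho_\emptyset[H-\ln\rho_\emptyset]\le\lambda\sqrt{2vD}-(1-c\lambda)D+\ln\operatorname{tr}e^H .$$

Maximize the right-hand side over $D\ge0$. ∎

Give the indices independent arrival times $T_1,\dots,T_n$, uniform on $[0,1]$ and independent of $\mathbf X$. Expectation over these times is denoted by $\mathsf E$. Let

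$$I_s=\{l:T_l<s\},\qquad I_s^k=I_s\setminus\{k\},\qquad P_l=I_{T_l},$$

so that $P_l$ is the set of predecessors of $l$. Define

$$w_l=\mathsf E D_l(P_l),\qquad w(I)=\sum_{l\in I}w_l .$$

**Lemma 4.3.**

*(i) $D(I)\le w(I)$ for all $I$, and $w([n])=D$.*

*(ii) Let $|W|=m$, $k\in W$, $l\in[n]\setminus\{k\}$ and $W'=W\setminus\{k,l\}$. Then*

$$\int_0^1(1-s)\,\mathsf E\,\frac{D_l(I_s^k)}{1+|W'\setminus I_s|}\,ds\le\frac{w_l}m .$$

*Proof.* (i) For every ordering, $D(I)=\sum_{l\in I}D_l(P_l\cap I)\le\sum_{l\in I}D_l(P_l)$, with equality if $I=[n]$.

(ii) The fraction under $\mathsf E$ depends on neither $T_k$ nor $T_l$. Let $\mathcal L$ be the event that $k$ arrives last among $W\cup\{l\}$. Given $T_l=s$ and the set $I_s\setminus\{k,l\}$, this event has probability $(1-s)/(1+|W'\setminus I_s|)$. On this event $P_l=I_s\setminus\{k,l\}$. So the integral equals $\mathsf E[1_{\mathcal L}D_l(P_l)]$.

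Given $\mathcal L$ and $T_k=a$, the other times can be generated from independent uniform times by multiplying those indexed by $W'\cup\{l\}$ by $a$. This operation can only remove predecessors of $l$, and $k$ is not a predecessor. Monotonicity of $D_l$ gives $\mathsf E[D_l(P_l)\,|\,\mathcal L]\le w_l$. Finally $\Pr\mathcal L\le1/m$. ∎

We record some consequences of (i). By counting,

$$\frac1M\sum_iw(W_i)\le CD,\qquad \sum_k\frac{p_k}M\sum_{i\ni k}w(W_i)\le mC^2D .\tag{3}$$

Let $F$ be a Hermitian function of $\mathbf X^I$. Then (E3), applied to $\rho_I$ and $\rho_\emptyset$, gives

$$|\rho[F-\mathbb EF]|\le\sup\|F\|\sqrt{2w(I)} .\tag{4}$$

If $F\succeq0$, then $\rho[F]=\|F^{1/2}\rho_I^{1/2}\|_2^2$. So the triangle inequality and (E4) give

$$\sqrt{\rho[F]}\le\sqrt{\|\mathbb EF\|}+\sqrt{\sup\|F\|\;w(I)} .\tag{5}$$

### 4.3 Incomplete U-statistics

The next lemma bounds the action of a sum of local functions on a matrix $\psi$ which depends weakly on each variable. It involves no dimensional factor.

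**Lemma 4.4.** *Let $V\subseteq[n]$. For finitely many $i$ let $a_i,b_i\ge0$ and $V_i\subseteq V$. Let $f_i(\mathbf X)$ be $d'\times d$ matrices which do not depend on $\mathbf X^{V\setminus V_i}$ and satisfy*

$$\mathbb E_Vf_i=0,\qquad \mathbb E_V|f_i|^2\preceq b_i^2,\qquad \|f_i\|\le2b_i .$$

*Put $c_l=\sum_{i:l\in V_i}a_i$. For a $d\times d$ matrix $\psi(\mathbf X)$ define*

$$b^2=\sum_ia_ib_i^2,\qquad \varepsilon^2=\sum_{l\in V}c_l\|Q_l\psi\|_2^2,\qquad q^2=\sum_ia_i\sum_{l\in V_i}c_l\,\mathbb E\operatorname{tr}\big(\psi^*\,\mathbb E_V[|Q_lf_i|^2]\,\psi\big).$$

*Then $\|\sum_ia_if_i\psi\|_2\le q+3b\varepsilon$.*

*Proof.* Split $f_i\psi=f_i(\psi-\mathbb E_{V_i}\psi)+f_i\mathbb E_{V_i}\psi$. The Hoeffding decomposition gives $\|\psi-\mathbb E_{V_i}\psi\|_2^2\le\sum_{l\in V_i}\|Q_l\psi\|_2^2$. Hence, by Cauchy–Schwarz,

$$\Big\|\sum_ia_if_i(\psi-\mathbb E_{V_i}\psi)\Big\|_2\le2b\varepsilon .$$

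It remains to bound $\Phi=\sum_ia_if_i\mathbb E_{V_i}\psi$. Decomposing with respect to $V$,

$$f_i\,\mathbb E_{V_i}\psi=\sum_{\emptyset\ne J\subseteq V_i}\ \sum_{Y\subseteq V\setminus V_i}f_{i,[J]}\,\psi_{[Y]} .$$

Since $J$ and $Y$ are disjoint, each product is a Hoeffding component with index $J\cup Y$. Therefore

$$\Phi_{[\Omega]}=\sum_{i:\,V_i\cap\Omega\ne\emptyset}a_i\,f_{i,[\Omega\cap V_i]}\,\psi_{[\Omega\setminus V_i]} .$$

The weights in this sum add up to at most $c(\Omega)=\sum_{l\in\Omega}c_l$. Apply Cauchy–Schwarz and sum over $\Omega$ to get

$$\|\Phi\|_2^2\le\sum_ia_i\sum_{\emptyset\ne J\subseteq V_i}\ \sum_{Y\subseteq V\setminus V_i}\big(c(J)+c(Y)\big)\,\mathbb E\operatorname{tr}\big(\psi_{[Y]}^*\,\mathbb E_V[|f_{i,[J]}|^2]\,\psi_{[Y]}\big).$$

Here we used that $f_{i,[J]}$ and $\psi_{[Y]}$ are independent given the variables outside $V$.

All terms are nonnegative, so we may let $Y$ range over all subsets of $V$. We have

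$$\sum_Jc(J)\,\mathbb E_V|f_{i,[J]}|^2=\sum_{l\in V_i}c_l\,\mathbb E_V|Q_lf_i|^2 ,$$

and this matrix does not depend on $\mathbf X^V$. By orthogonality of the $\psi_{[Y]}$, the terms with $c(J)$ therefore add up to $q^2$.

For the terms with $c(Y)$, use $\sum_J\mathbb E_V|f_{i,[J]}|^2\preceq b_i^2$ and $\sum_Yc(Y)\|\psi_{[Y]}\|_2^2=\varepsilon^2$. Thus $\|\Phi\|_2^2\le q^2+b^2\varepsilon^2$. ∎

**Proof of Theorem 3.3.** Put $S=U_{\mathbf W}-\theta$ and fix a state $\rho$. We verify the hypothesis of Lemma 4.2.

Let $G(\mathbf x)$ be the block column with blocks $\sqrt{\mu(z)}\,g(\mathbf x;z)$, $z\in\mathcal X$. Then $|G(\mathbf x)|^2=\int g(\mathbf x;z)^2d\mu(z)$, and in particular $|G(\emptyset)|^2=\Sigma_1$. For $k\notin I$ and $k\in W_i$ put

$$G_i(I)=G(\mathbf X^{W_i\cap I}),\qquad N_k(I)=\frac1M\sum_{i\ni k}G_i(I).$$

By Lemma 4.1 and the definition of $g$,

$$\|G_i(I)\|^2\le\frac1{|W_i\setminus I|},\qquad \mathbb E[G_i(I)\,|\,\mathbf X^{I'}]=G_i(I')\quad\text{for }I'\subseteq I .\tag{6}$$

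*Step 1: reduction to the quadratic variation.* For a fixed ordering, $S$ is the sum of the martingale differences

$$\xi_k=\frac1M\sum_{i\ni k}g(\mathbf X^{W_i\cap P_k};X_k).$$

They satisfy $\|\xi_k\|\le2C$, $\mathbb E_{\{k\}}\xi_k=0$ and $\mathbb E_{\{k\}}\xi_k^2=|N_k(P_k)|^2$.

Let $0<\lambda<3/(2C)$. Apply (E2) to $\rho_{P_k\cup\{k\}}$ and $\rho_{P_k}$, and use $e^x\le1+x+x^2/(2(1-a/3))$ for $|x|\le a<3$. This gives

$$\lambda\rho[\xi_k]\le D_k(P_k)+\frac{\lambda^2\rho[|N_k(P_k)|^2]}{2(1-2C\lambda/3)} .$$

Sum over $k$, average over the ordering and optimize in $\lambda$. We obtain

$$\rho[S]\le\sqrt{2\mathcal VD}+\tfrac23CD,\qquad \mathcal V=\sum_k\mathsf E\,\rho[|N_k(P_k)|^2].\tag{7}$$

*Step 2: separating the Hájek projection.* Put $\tilde N_k(I)=N_k(I)-p_kG(\emptyset)$. Then $\mathcal V\le A\sigma_1^2+2\mathcal V_1+\mathcal V_2$, where

$$\mathcal V_1=\sum_kp_k\,\mathsf E\,\rho\big[\operatorname{Re}\big(G(\emptyset)^*\tilde N_k(P_k)\big)\big],\qquad \mathcal V_2=\sum_k\mathsf E\,\rho[|\tilde N_k(P_k)|^2].$$

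For $k\in W_i$, the number $r_{ik}=|W_i\setminus P_k|$ is uniform on $[m]$, so $\mathsf E\,r_{ik}^{-1/2}\le2/\sqrt m$. Apply (4) to each $\operatorname{Re}(G(\emptyset)^*G_i(P_k))$, whose norm is at most $\sigma_1r_{ik}^{-1/2}$. Then Cauchy–Schwarz and (3) give

$$\mathcal V_1\le\frac{2\sigma_1}{\sqrt m}\sum_k\frac{p_k}M\sum_{i\ni k}\sqrt{2w(W_i)}\le\frac{2\sigma_1}{\sqrt m}\sqrt A\,\sqrt{2mC^2D}=C\sqrt{8A\sigma_1^2D}.\tag{8}$$

*Step 3: decomposition into stages.* For matrices $F_k(s)$ depending on $\mathbf X$ and on the arrival times, define the seminorm

$$\|F\|_*^2=\sum_k\int_0^1\mathsf E\,\rho[|F_k(s)|^2]\,ds .$$

Conditioning on $T_k$ shows that $\sqrt{\mathcal V_2}$ is the seminorm of the family $\tilde N_k(I_s^k)$. Let

$$\varphi(s)=\max\{4s-3,0\},\qquad \Delta_k(s)=N_k(I_s^k)-N_k(I_{\varphi(s)}^k).$$

For $s<1$ the iterates $\varphi^j(s)$ reach $0$, so $\tilde N_k(I_s^k)=\sum_{j\ge0}\Delta_k(\varphi^j(s))$. Since $\Delta_k(0)=0$, a change of variables gives $\|\Delta\circ\varphi^j\|_*=2^{-j}\|\Delta\|_*$. Hence

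$$\sqrt{\mathcal V_2}\le2\|\Delta\|_* .\tag{9}$$

*Step 4: one stage.* Fix $k$, $s$ and the arrival times. Write $I=I_s^k$ and $I'=I_{\varphi(s)}^k$. We apply Lemma 4.4 to the indices $i$ with $k\in W_i$, taking

$$V=I\setminus I',\quad V_i=W_i\cap V,\quad a_i=\frac1M,\quad f_i=G_i(I)-G_i(I'),\quad b_i^2=\frac1{|W_i\setminus I|},\quad\psi=\rho_I^{1/2}.$$

Its hypotheses follow from (6), and $c_l=p_{kl}$. Also $\|\Delta_k(s)\psi\|_2^2=\rho[|\Delta_k(s)|^2]$. By Minkowski's inequality,

$$\|\Delta\|_*\le\Big(\sum_k\int_0^1\mathsf E\,q^2\,ds\Big)^{1/2}+3\Big(\sum_k\int_0^1\mathsf E\,b^2\varepsilon^2\,ds\Big)^{1/2}.\tag{10}$$

Below, $W'$ stands for $W_i\setminus\{k,l\}$. For $l\ne k$ the event $l\in V$ depends only on $T_l$, and it has probability $s-\varphi(s)\le3(1-s)$.

We begin with the second sum. Since $\mathbb E_{\{l\}}$ is an orthogonal projection, (E4) gives, for $l\in V$,

$$\|Q_l\psi\|_2^2\le\|\rho_I^{1/2}-\rho_{I\setminus\{l\}}^{1/2}\|_2^2\le D_l(I).$$

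If $l\in V$, then $|W_i\setminus I|=1+|W'\setminus I_s|$. Neither this last expression nor $D_l(I)$ depends on $T_l$. Therefore, by Lemma 4.3 (ii),

$$\begin{aligned}
\sum_k\int_0^1\mathsf E\,b^2\varepsilon^2\,ds
&\le3\sum_k\frac1M\sum_{i\ni k}\sum_{l\ne k}p_{kl}\int_0^1(1-s)\,\mathsf E\frac{D_l(I_s^k)}{1+|W'\setminus I_s|}\,ds\\
&\le\frac3m\sum_lw_l\sum_{k\ne l}p_kp_{kl}\le3C^2D .
\end{aligned}\tag{11}$$

We turn to the first sum. For $l\in V_i$, the column $Q_lf_i$ has blocks $\sqrt{\mu(z)}\,h(\mathbf X^{W'\cap I_s};X_l,z)$. So $\mathbb E_V|Q_lf_i|^2$ equals

$$\Gamma_{ikl}(s):=\mathbb E\big[\Gamma(\mathbf X^{W'\cap I_s})\,\big|\,\mathbf X^{W'\cap I_{\varphi(s)}}\big],$$

which does not depend on $T_l$. Put

$$L_{ikl}=\int_0^1(1-s)\,\mathsf E\,\Gamma_{ikl}(s)\,ds,\qquad \mathcal B=\frac1M\sum_i\ \sum_{k,l\in W_i,\ k\ne l}p_{kl}\,\rho[L_{ikl}].$$

Then the first sum in (10) is at most $3\mathcal B$. With (9) and (11) this gives

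$$\sqrt{\mathcal V_2}\le\sqrt{12\mathcal B}+C\sqrt{108D}.\tag{12}$$

*Step 5: bounding $\mathcal B$.* The beta integral gives

$$\int_0^1(1-s)\Pr\{|W'\cap I_s|=j\}\,ds=\binom{m-2}j\frac{j!\,(m-1-j)!}{m!}=\pi_j .$$

So $L_{ikl}$ is a function of $\mathbf X^{W_i}$ with $0\preceq L_{ikl}\preceq\zeta$ and $\|\mathbb EL_{ikl}\|=\eta$. The weights $p_{kl}/M$ in the definition of $\mathcal B$ add up to $B$. Hence $\mathcal B\le B\zeta$.

Alternatively, (5), Minkowski's inequality, (3) and (1) give

$$\sqrt{\mathcal B}\le\sqrt{B\eta}+\Big(\zeta\,m(m-1)\,C_2\,\frac1M\sum_iw(W_i)\Big)^{1/2}\le\sqrt{B\eta}+\sqrt{2CC_2D\ln m}.$$

*Step 6: conclusion.* By (12) and Step 5, $\sqrt{\mathcal V_2}\le\sqrt{v_2}+\kappa\sqrt D$, where $(v_2,\kappa)$ is either of the pairs

$$\big(12B\zeta,\ \sqrt{108}\,C\big),\qquad \big(12B\eta,\ \sqrt{108}\,C+\sqrt{24CC_2\ln m}\big).$$

Put $v=A\sigma_1^2+v_2$. By (8) and Cauchy–Schwarz,

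$$\mathcal V\le v+2\Big(C\sqrt{8A\sigma_1^2}+\kappa\sqrt{v_2}\Big)\sqrt D+\kappa^2D\le\Big(\sqrt v+\sqrt{(8C^2+\kappa^2)D}\Big)^2 .$$

Substitution in (7) gives

$$\rho[S]\le\sqrt{2vD}+\Big(\tfrac23C+\sqrt{16C^2+2\kappa^2}\Big)D .$$

Since $\frac23+\sqrt{232}<16$ and $\sqrt{48}<7$, Lemma 4.2 yields (a) and (b).

For the deviation bounds take $H=0$, use $e^{\lambda\lambda_{\max}(S)}\le\operatorname{tr}e^{\lambda S}$, and apply the usual Chernoff bound for sub-gamma variables [6, Section 2.4]. ∎

### 4.4 Random design

**Proof of Theorem 3.5.** We use the following consequence of Lieb's concavity theorem [21, Corollary 3.3]. For a fixed Hermitian $H'$ and a bounded random Hermitian $Y$,

$$\mathbb E\operatorname{tr}e^{H'+Y}\le\operatorname{tr}\exp(H'+\ln\mathbb Ee^Y).$$

Condition on $\mathbf X$ and let $a=\lambda/M$. The matrices $K(\mathbf X^{W_i})$ are then independent with mean $U$, and $e^{aK}\preceq\cosh a+K\sinh a$. Operator monotonicity of the logarithm and the scalar Hoeffding lemma give

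$$\ln\mathbb E\big[e^{aK(\mathbf X^{W_i})}\,\big|\,\mathbf X\big]\preceq\ln(\cosh a+U\sinh a)\preceq aU+a^2/2 .$$

Applying the trace inequality $M$ times and averaging over $\mathbf X$, we get

$$\mathbb E\operatorname{tr}e^{H+\lambda(U_{\mathbf W}-\theta)}\le e^{\lambda^2/(2M)}\,\mathbb E\operatorname{tr}e^{H+\lambda(U-\theta)} .$$

So $U_{\mathbf W}-\theta$ is $(v+1/M,c)$-sub-gamma whenever $U-\theta$ is $(v,c)$-sub-gamma. Conclude as in Corollary 3.4. ∎

### 4.5 Proof of the bound with exact variance

**Proof of Theorem 3.6.** We start from (7). For every ordering, $\sum_k\mathbb E|N_k(P_k)|^2=\operatorname{Var}U_{\mathbf W}$, and

$$|N_k(P_k)|^2=\frac1{M^2}\sum_{i,j\ni k}\operatorname{Re}\big(G_i(P_k)^*G_j(P_k)\big).$$

The term with indices $i,j$ is a function of $\mathbf X^{W_i\cup W_j}$ with norm at most $(r_{ik}r_{jk})^{-1/2}$. Since $r_{ik}$ and $r_{jk}$ are uniform on $[m]$, we have $\mathsf E(r_{ik}r_{jk})^{-1/2}\le(1+\ln m)/m$. By (4), Cauchy–Schwarz and (3),

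$$\mathcal V\le\sigma^2+\frac{1+\ln m}{m}\sum_k\frac1{M^2}\sum_{i,j\ni k}\sqrt{2w(W_i)+2w(W_j)}\le\sigma^2+2(1+\ln m)\,C\sqrt{\frac{AD}m}.$$

Hence $\sqrt{\mathcal V}\le\sigma+(1+\ln m)\,C\sqrt{AD/(m\sigma^2)}$. Substitute this in (7) and apply Lemma 4.2. ∎

### 4.6 Proof of the lower bounds

**Proof of Proposition 3.7.** Expansion at $\lambda=0$ gives $v\ge\operatorname{Var}U_{\mathbf W}\ge A\sigma_1^2$.

Now let the $X_k$ be uniform signs, choose $\vartheta\in(0,\pi/2]$ with $\sin^2\vartheta=2/m$, and set

$$K(\mathbf x)=-\cos\Big(\vartheta\sum_kx_k\Big)=-\operatorname{Re}\prod_k(\cos\vartheta+\mathrm i\,x_k\sin\vartheta).$$

This kernel is even, so $\sigma_1=0$. The coefficient of $x_kx_l$ is

$$a=\frac2m\Big(1-\frac2m\Big)^{(m-2)/2}\ge\frac2{em},$$

with $a=1$ if $m=2$. The second-order component of $U_{\mathbf W}$ is $a\sum_{k<l}p_{kl}X_kX_l$, whose variance is $a^2B/2$. Together with (1) this proves the first assertion.

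For the complete design and fixed $m$, the components of order greater than two have variance $O(n^{-4})$. So $n(U-\theta)$ converges in law to $\binom m2a(Z^2-1)$, with $Z$ standard normal.

Suppose that $nc_n\to c'<\infty$ along a subsequence. Since $n^2v_n$ is bounded, Fatou's lemma shows that the limit has a finite moment generating function for $0\le\lambda<1/c'$. This forces $c'\ge m(m-1)a\ge m/e$. ∎
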